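# Universal Compression with Side Information from a Tree of Correlated Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A memory element in a network stores strings from many sources, most of which are related to the source of the next packet only through intermediaries. We place the Beirami–Fekri correlation model on every edge of a finite tree and ask what these strings are worth together. We define an effective side information length $m^\star$ by a series–parallel rule. For binary memoryless sources under Jeffreys' prior, with side information at both the encoder and the decoder, we show that the average redundancy on $n$ symbols is $\frac12\ln(1+n/(1+m^\star))+O(1)$ nats. The number of nats saved is within constant factors of $\ln(1+\min\{n,m^\star\})$. The constants do not depend on the tree, the correlations or the string lengths. It follows that arbitrarily remote binary sources are useful exactly when an explicit electrical network is transient. For every alphabet with five or more letters the rule fails: on some trees $m^\star$ is arbitrarily small, yet the side information removes almost all of the redundancy.

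## I. Introduction

A universal code pays for learning the parameters of its source [2], and on a short packet this cost is substantial. It can be reduced if the encoder and the decoder have both memorized earlier traffic. Beirami and Fekri [1] modeled the case where that traffic comes from a second source. They draw a string of length $t$ from the first source, and draw the parameter of the second from the resulting posterior. As $m$ and $t$ grow, they find that $m$ symbols of the second source are worth $m^\star$ symbols of the first, where

$$\frac1{m^\star}=\frac1m+\frac2t. \tag{1}$$

A similar harmonic law governs the weighting of one mismatched training string [4]. Memories drawn from a mixture of sources were studied in [3].

Content is copied and modified repeatedly, so a memory element typically sees a whole family of related sources. In this paper, we let the sources form a tree and ask what replaces (1). Our results are organized as follows.

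- In Section II, we explain why normal approximation does not answer the question, and review related work.
- In Section III, we define the model and the effective length $m^\star$.
- In Section IV, we relate $m^\star$ to linear estimation and, for binary sources, bound the information that crosses one edge.
- In Section V, we determine the average redundancy of binary memoryless sources on every finite tree, up to an absolute additive constant.
- In Section VI, we determine their saving up to absolute constant factors. One weighted count of the stored symbols suffices for both results.
- In Section VII, we show that both results fail, by an unbounded amount, on alphabets with at least five letters.
- In Section VIII, we decide when remote binary sources help, and Section IX concludes the paper.

## II. Motivation

Equation (1) suggests treating an edge as a resistance $2/t$ and a string as a conductance $m$. This guess is wrong. Take binary sources, two children per vertex and $t=2$. The guess gives long strings at depth $N$ an effective length of about $1$, whereas their effective length turns out to be of order $(8/9)^N$.

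The guess can be corrected by accounting for the attenuation along each edge. The difficulty is then the converse. A deep branch might have negligible linear correlation with the root and still carry information about it. Many copies of such a branch would reveal the root almost exactly. Hence, a formula valid on all trees, even up to an additive constant, requires the Kesten–Stigum second moment threshold [5] to be exact.

Whether that threshold is exact depends on the model. It is exact for the Ising model, for which Evans, Kenyon, Peres and Schulman [6] gave a conductance bound. Pemantle and Peres [7] settled the critical case for bounded interactions. A capacity criterion was recently obtained for the ferromagnetic four-state Potts model on trees of bounded degree [8]. The threshold is not exact for Potts models with five or more states [9]. Gu and Polyanskiy [10] gave a general sufficient condition for loss of information in terms of a contraction coefficient, which does not cover critical trees.

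These works concern finitely many states and ask whether the information about the root vanishes. We have a continuous state, and we also need the amount of information when it is large, uniformly over all edge parameters. We take the linear estimator from [6] and the idea of a concave recursion from [7]. Our converse rests on two edge inequalities: one for mutual information, with a quadratic remainder, and one that couples it to Fisher information.

## III. Problem Setup

Information is measured in nats. Consider memoryless sources on $k$ letters. Let $w$ be Jeffreys' prior, $\mathrm{Dirichlet}(\frac12,\dots,\frac12)$, and put $\nu=k/2$.

Let $\mathcal T$ be a finite tree with root $o$. The edge from a vertex $v$ to its child $u$ carries an integer $t_u\ge1$. Draw $\theta_o$ from $w$. Independently along each edge, draw a string of length $t_u$ from $\theta_v$, and then draw $\theta_u$ from the posterior given that string. Every $\theta_v$ then has law $w$.

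Each vertex $v$ emits a fresh string of length $m_v\ge0$ from $\theta_v$. Let $\mathbf Y_v$ collect these strings over the subtree rooted at $v$. The side information $\mathbf Y=\mathbf Y_o$ is available to the encoder and the decoder, who also know the tree and its labels. The packet $X^n$, $n\ge1$, is drawn from $\theta_o$. Ignoring the integer constraint on lengths, the least average redundancy of a prefix-free code and the saving due to side information are

$$R=I(X^n;\theta_o\mid\mathbf Y),\qquad S=I(X^n;\theta_o)-R=I(X^n;\mathbf Y).$$

**Definition 1.** Let $\sigma_t(0)=0$, and for $s>0$ define $\sigma_t(s)$ by

$$1+\frac{\nu}{\sigma_t(s)}=\Big(1+\frac\nu t\Big)^2\Big(1+\frac\nu s\Big). \tag{2}$$

The effective length is $m^\star=m^\star_o$, where

$$m_v^\star=m_v+\sum_{u\text{ child of }v}\sigma_{t_u}(m_u^\star).$$

For one edge with $m_o=0$ and large $m$ and $t$, this reduces to (1). We write $\lambda_u=t_u/(t_u+\nu)$, and drop the subscript when the edge is clear.

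For $k=2$, we take the letters to be $\pm1$ and write $x\in[-1,1]$ for the mean of a symbol. Then $\nu=1$, $x$ has the arcsine law, and $Ex^2=\frac12$. For a density $f$ relative to a probability measure, put $D(f)=\int f\ln f$.

## IV. Implications of the Correlation Model

The first two lemmas hold for every $k$.

**Lemma 1.** Let $\Lambda_u$ be the product of the $\lambda$'s along the path from $o$ to $u$. Give the edge from $v$ to its child $u$ the resistance $(\Lambda_u^{-2}-\Lambda_v^{-2})/\nu$, and join each $v$ to ground by a conductance $\Lambda_v^2m_v$. Then $m^\star$ is the effective conductance from $o$ to ground.

*Proof.* By (2),

$$\frac1{\Lambda_v^2\sigma_{t_u}(s)}=\frac1{\Lambda_u^2s}+\frac{\Lambda_u^{-2}-\Lambda_v^{-2}}\nu.$$

Hence $\Lambda_v^2m_v^\star$ obeys the series and parallel laws. ∎

Let $\zeta_v=\theta_v-\mathbf 1/k$. Encode each symbol by its indicator vector minus $\mathbf 1/k$.

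**Lemma 2.** There is a weighted sum $U$ of the stored symbols such that

$$E\Big|\zeta_o-\frac U{\nu+m^\star}\Big|^2=\frac{\nu}{\nu+m^\star}E|\zeta_o|^2.$$

*Proof.* Say that $U$ has strength $s$ at $v$ if $E[U|\theta_v]=s\zeta_v$ and $E|U-s\zeta_v|^2=\nu sE|\zeta_v|^2$. One symbol from $\theta_v$ has strength $1$, by the formula for the Dirichlet variance. Strengths of conditionally independent statistics add.

For a child $u$ of $v$, the posterior mean gives $E[\zeta_u|\theta_v]=\lambda\zeta_v$. If $U$ is a function of $\mathbf Y_u$ with strength $s>0$ at $u$, then $E|U|^2=s^2(1+\nu/s)E|\zeta_u|^2$. By (2), the statistic $\sigma_t(s)U/(\lambda s)$ has strength $\sigma_t(s)$ at $v$. Induction gives a statistic of strength $m^\star$ at $o$, and the claim follows by expanding the square. ∎

From here through Section VI, let $k=2$. For a child $u$ of $v$, put

$$I_u=I(\theta_u;\mathbf Y_u),\qquad \tilde I_u=I(\theta_v;\mathbf Y_u).$$

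For a given value of $\mathbf Y_u$, let $f$, $F$ and $g$ be the posterior densities of $\theta_u$, of the edge string $Z^t$, and of $\theta_v$, relative to their priors. Thus

$$F=E[f(\theta_u)\mid Z^t],\qquad g=E[F(Z^t)\mid\theta_v]. \tag{3}$$

**Lemma 3.** There is an absolute constant $c_0\in(0,1]$ such that, on every edge,

$$\tilde I_u+\frac{c_0}{t+1}\tilde I_u^2\le\lambda^2I_u.$$

*Proof.* Lemma 7 (appendix) gives $D(g)+\frac{c_0}{t+1}D(g)^2\le\lambda D(F)\le\lambda^2D(f)$. Average over $\mathbf Y_u$ and apply Jensen's inequality. ∎

Next, write $x=\cos\phi$ with $\phi$ uniform on the circle. Posterior densities become even trigonometric polynomials. With integrals taken against the uniform probability measure, put $J(f)=\int f'^2/f$. Let $J_u=EJ(f)$ and $\tilde J_u=EJ(g)$.

These are the averaged Fisher informations of $\mathbf Y_u$ about the angles at $u$ and at $v$. Fisher information adds over conditionally independent observations, and one symbol contributes exactly $1$.

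**Lemma 4.** On every edge, $\tilde J_u\le t$ and

$$\tilde J_u^2\le t\,(J_u-\tilde J_u)\min\big\{1,\,51(\tilde I_u\tilde J_u)^{1/2}\big\}.$$

*Proof.* Let $a_t=4^t/\binom{2t}t$ and $\Gamma(\phi)=a_t\cos^{2t}(\phi/2)$. Evaluating the beta integrals shows that the transition density of an edge, relative to $w$, is

$$a_t\sum_{j=0}^t\binom{2t}{2j}\Big(\cos\frac\phi2\cos\frac{\phi'}2\Big)^{2j}\Big(\sin\frac\phi2\sin\frac{\phi'}2\Big)^{2t-2j}=\frac{\Gamma(\phi-\phi')+\Gamma(\phi+\phi')}2.$$

Hence $g=\Gamma*f>0$. (This is the known link between Bernstein–Durrmeyer operators and de la Vallée Poussin means [11].) Also, $J(\Gamma)=t^2(a_t/a_{t-1}-1)=t^2/(2t-1)\le t$.

We use score functions as in [12]. Take independent angles with densities $f$ and $\Gamma$, and let $\rho_f$ and $\rho_\Gamma$ be their scores. Given the sum of the two angles, both scores have mean $\psi=g'/g$, and their covariance is $g''/g-\psi^2=\psi'$. Their expected conditional variances are $J(f)-J(g)$ and $J(\Gamma)-J(g)$. In particular, $J(g)\le t$.

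Let $\omega=1-\min g/\max g$. Since $\int\psi'=0$, the Cauchy–Schwarz inequality gives

$$J(g)=-\int(g-\min g)\psi'\le\omega\int g|\psi'|\le\omega\sqrt{t\,(J(f)-J(g))}. \tag{4}$$

Put $h=\sqrt g-1$. This function vanishes somewhere, and $\int h^2\le D(g)$. Therefore

$$\|h\|_\infty^2\le2\pi\int|hh'|\le\pi\sqrt{D(g)J(g)}.$$

As $\max g\ge1$, we have $\omega\le4\|h\|_\infty$. Thus $E\omega^2\le\min\{1,51(\tilde I_u\tilde J_u)^{1/2}\}$. Average (4) and apply Cauchy–Schwarz again. ∎

## V. Average Redundancy

We first propagate the edge inequalities through the tree.

**Lemma 5.** There are absolute constants $C_1,C_2$ such that $I_v\le C_1m_v^\star$ and $J_v\le C_2m_v^\star$ at every vertex.

*Proof.* By conditional independence,

$$I_v\le m_v\ln2+\sum_u\tilde I_u,\qquad J_v=m_v+\sum_u\tilde J_u,$$

where $u$ runs over the children of $v$. Fix one child, and write $s=m_u^\star$ and $\sigma=\sigma_t(s)$. By induction, it suffices to deduce $\tilde I_u\le C_1\sigma$ and $\tilde J_u\le C_2\sigma$ from $I_u\le C_1s$ and $J_u\le C_2s$. We may assume $s>0$. Take $C_1=24/c_0$ and $C_2=(48\cdot51)^2C_1$.

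We have $\sigma=\lambda^2s/(1+(1-\lambda^2)s)$, with $\lambda^2\ge\frac14$ and $1-\lambda^2\le2/(t+1)$. If $s\ge t+1$, then $\sigma\ge(t+1)/12$. Both claims then follow from $\tilde I_u\le t\ln2$ and $\tilde J_u\le t$.

If $s<t+1$, then $s\le12\sigma$, and consequently

$$\lambda^2s\le\sigma+\frac{24}{t+1}\sigma^2,\qquad s\le\sigma+\frac{24}{t+1}(\sigma+\sigma^2). \tag{5}$$

Suppose $\tilde I_u>C_1\sigma$. Lemma 3 and (5) give

$$\lambda^2I_u>C_1\Big(\sigma+\frac{24}{t+1}\sigma^2\Big)\ge C_1\lambda^2s,$$

a contradiction. Hence $\tilde I_u\le C_1\sigma$.

Now suppose $\tilde J_u>C_2\sigma$. Lemma 4 gives

$$J_u-\tilde J_u\ge\frac1t\max\Big\{\tilde J_u^2,\ \frac{\tilde J_u^{3/2}}{51(C_1\sigma)^{1/2}}\Big\}\ge\frac{48C_2}t\max\{\sigma^2,\sigma\}.$$

By (5), $J_u>C_2s$, which is again a contradiction. ∎

We can now state our main result on the redundancy.

**Theorem 1.** For binary memoryless sources under Jeffreys' prior, there is an absolute constant $C$ such that, for every finite tree, all $t_u\ge1$, all $m_v\ge0$ and all $n\ge1$,

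$$\Big|R-\frac12\ln\Big(1+\frac n{1+m^\star}\Big)\Big|\le C.$$

The same holds if the code uses only the statistic $U$ of Lemma 2 in place of $\mathbf Y$.

*Proof.* Every posterior density $f$ of $\theta_o$ satisfies $\max f\le1+\pi\int|f'|\le1+\pi\sqrt{J(f)}$. Since $D(f)\le\ln\max f$, Jensen's inequality and Lemma 5 give

$$I(\theta_o;\mathbf Y)\le\ln\big(1+\pi\sqrt{C_2m^\star}\big).$$

By Lemma 2, $x_o$ can be estimated from $U$ with mean square error $1/(2(1+m^\star))$. The arcsine law has differential entropy $\ln(\pi/2)$. The Gaussian bound on conditional entropy therefore gives

$$I(\theta_o;U)\ge\frac12\ln(1+m^\star)-\frac12\ln\frac{4e}\pi.$$

Hence,

$$I(\theta_o;U)\ \text{ and }\ I(\theta_o;\mathbf Y)\ \text{ both equal }\ \tfrac12\ln(1+m^\star)+O(1), \tag{6}$$

with an absolute implied constant.

Appending $X^n$ to the string stored at the root increases $m^\star$ by $n$. Apply (6) to both terms of $R=I(\theta_o;X^n,\mathbf Y)-I(\theta_o;\mathbf Y)$ to obtain the first claim. The second follows from

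$$R\le I(X^n;\theta_o|U)\le I(\theta_o;X^n,\mathbf Y)-I(\theta_o;U).\qquad∎$$

Theorem 1 says that the whole tree acts like one string of length $m^\star$ from the packet's own source. For one edge with large $m$ and $t$, the formula of [1] is more precise and covers more families. Here no length or correlation needs to be large, and the error does not accumulate with the number of edges.

## VI. Side Information Gain

The side information gain of [1] equals $1+S/(H^n(\theta)+R)$, where $H^n(\theta)$ is the entropy of the packet. When the correlation is weak, $S$ is smaller than the error term in Theorem 1. The next theorem covers this regime as well.

**Theorem 2.** In the setting of Theorem 1, there are absolute constants $c,C>0$ such that

$$c\ln(1+\min\{n,m^\star\})\le I(X^n;U)\le S\le C\ln(1+\min\{n,m^\star\}).$$

*Proof.* Put $\mu=\min\{n,m^\star\}$. Theorem 1, together with (6) for the single string $X^n$, shows that both $S$ and $I(X^n;U)$ equal

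$$\frac12\ln\Big(1+\frac{nm^\star}{1+n+m^\star}\Big)+O(1)=\frac12\ln(1+\mu)+O(1).$$

This proves the claim when $\mu$ exceeds a suitable absolute constant.

For smaller $\mu$, Lemma 5 gives $S\le\min\{I(\theta_o;X^n),I(\theta_o;\mathbf Y)\}\le C_1\mu$. Pinsker's inequality and Lemma 2 give

$$I(X^n;U)\ge I(X_1;U)\ge\frac12E\big(E[x_o|U]^2\big)\ge\frac{m^\star}{4(1+m^\star)}\ge\frac{\mu}{4(1+\mu)}.\qquad∎$$

Thus a memory element that keeps one weighted count obtains a fixed fraction of the best possible saving, on every tree.

*Remark:* If each symbol consists of $d$ independent bits with unknown biases, then Jeffreys' prior and the correlation model factor over the bits. Theorems 1 and 2 then hold for $R/d$ and $S/d$, with $\nu=1$ and one count per bit position.

## VII. Impact of Alphabet Size

Lemma 2 holds for every $k$. One might therefore expect the redundancy to be $\frac{k-1}2\ln(1+n/(\nu+m^\star))+O_k(1)$ in general. This is false.

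**Theorem 3.** Let $k\ge5$, $t\ge1$, $n\ge1$ and $\epsilon>0$. There is a finite tree, with $t_u=t$ on every edge, for which $m^\star\le\epsilon$ and $R\le\epsilon$.

The mechanism is the one that Sly found for the Potts model [9]. The third moment criterion below also appears in low-rank matrix estimation [14].

*Proof.* Let $d=k-1$ and $\xi=\sqrt{k(\nu+1)}\,\zeta$. This is a bounded vector in the $d$-dimensional sum-zero subspace, with mean zero and identity covariance. For a given tree, let $V=E[\xi_o|\mathbf Y]$. Permutation symmetry gives

$$EVV^{\top}=EV\xi_o^{\top}=\varphi I,\qquad\text{where }\varphi=1-\tfrac1dE|\xi_o-V|^2.$$

*Step 1: an operation on trees.* Suppose $\varphi>0$, and fix $\kappa>0$. Take a new root and attach $b=\lfloor\kappa\lambda^{-2L}/\varphi\rfloor$ paths of $L$ edges, each ending in a copy of the tree. The new vertices store nothing. Since $\sigma_t(s)\le\lambda^2s$,

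$$m^\star_{\rm new}\le\kappa m^\star/\varphi. \tag{7}$$

The transition operator of an edge is self-adjoint. By the Dirichlet and multinomial moment formulas, it multiplies a monomial of degree $j$ by $\prod_{i=0}^{j-1}\frac{t-i}{t+\nu+i}$, up to terms of lower degree. Its eigenfunctions are therefore the orthogonal polynomials (see also [13]). The eigenvalue is $\lambda$ in degree one, and is nonnegative and smaller in higher degrees.

Let $V_1,\dots,V_b$ be the statistics $V$ of the copies. Given the new root, they are i.i.d. and bounded. As $L\to\infty$, their conditional mean is $\lambda^L\varphi\,\xi_o+o(\lambda^L)$ and their conditional covariance is $\varphi I+o(1)$, uniformly in $\theta_o$.

By the central limit theorem, $(\xi_o,(b\varphi)^{-1/2}\sum_iV_i)$ converges, with all moments, to $(\xi,G)$. Here $G=\sqrt\kappa\,\xi+N$, with $N$ an independent standard normal vector. For every polynomial estimator $\hat\xi$, it follows that

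$$\liminf_{L\to\infty}\varphi_{\rm new}\ge1-\tfrac1dE|\xi-\hat\xi(G)|^2. \tag{8}$$

*Step 2: a quadratic estimator.* In orthonormal coordinates, let $T_{ijl}=E\xi_i\xi_j\xi_l$ and $H_i=\sum_{j,l}T_{ijl}G_jG_l$. Symmetry gives $\sum_jT_{ijj}=0$. Hence

$$E\,\xi\cdot H=\kappa\|T\|^2,\qquad E\,G\cdot H=\kappa^{3/2}\|T\|^2,\qquad E|H|^2=2\|T\|^2+O(\kappa).$$

For $\hat\xi=\frac{\sqrt\kappa}{1+\kappa}G+\frac\kappa2H$, the right side of (8) is therefore

$$\kappa+\Big(\frac{\|T\|^2}{2d}-1\Big)\kappa^2+O(\kappa^3). \tag{9}$$

Let $\eta,\eta'$ be independent uniform letters, encoded as centered indicator vectors. The third moment tensor of $\zeta$ is $\frac2{(\nu+1)(\nu+2)}$ times that of $\eta$. Also, $E(k\,\eta\cdot\eta')^3=(k-1)(k-2)$. Thus

$$\frac{\|T\|^2}{2d}=\frac{2(\nu+1)(k-2)}{(\nu+2)^2}=\frac{4(k^2-4)}{(k+4)^2},$$

which exceeds $1$ for $k\ge5$. We may therefore fix a small $\kappa$, and a number $\varphi_0$ strictly between $\kappa$ and (9).

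*Step 3: iteration.* Start from one vertex whose string is long enough that $\varphi>\varphi_0$. Apply the operation repeatedly, each time with $L$ large. By (8), $\varphi$ stays above $\varphi_0$. By (7), $m^\star$ is multiplied by at most $\kappa/\varphi_0<1$ in each round.

Finally, apply the operation once with a large parameter $\kappa_1$. The linear estimator in (8) gives $\varphi>1-2/(1+\kappa_1)$ for large $L$. For fixed $n$, $R\to0$ as $\varphi\to1$, because entropy is uniformly continuous on the distributions of $X^n$. Choose $\kappa_1$ so that $R\le\epsilon$, and then use enough earlier rounds that (7) gives $m^\star\le\epsilon$. ∎

On these trees the series–parallel rule predicts almost no saving, while the actual saving is at least $I(X^n;\theta_o)-\epsilon$. This grows without bound in $n$.

## VIII. A Network Case Study

We return to binary sources and consider an infinite, locally finite tree with arbitrary $t_u\ge1$. Let $S_N$ be the supremum of the saving over all finite collections of strings stored at depth at least $N\ge1$. Let $\mathcal C_N$ be the effective conductance between the root and level $N$, for the edge resistances of Lemma 1.

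**Theorem 4.** For binary memoryless sources under Jeffreys' prior, $S_N$ is within absolute constant factors of $\ln(1+\min\{n,\mathcal C_N\})$. In particular, $\lim_NS_N>0$ if and only if the network is transient.

*Proof.* Grounding level $N$ can only increase the conductance, so $m^\star\le\mathcal C_N$. Equality is approached as all the strings at level $N$ become long. Apply Theorem 2, and recall that transience means $\lim_N\mathcal C_N>0$. ∎

Suppose that every source has $b$ children and every edge has parameter $t$. Then

$$\frac1{\mathcal C_N}=(1-\lambda^2)\sum_{j=1}^N(b\lambda^2)^{-j}.$$

Remote sources are thus useful exactly when $b>(1+1/t)^2$. With two children per source, this requires $t\ge3$. With $t=1$, the saving decays like $(3/4)^N$ for $b=3$ and like $1/N$ for $b=4$. For $b=5$, it stays bounded away from zero.

## IX. Conclusion

We studied universal compression with side information from a tree of correlated sources. For binary memoryless sources under Jeffreys' prior, one effective conductance determines the redundancy up to an additive constant and the saving up to constant factors. For five or more letters, the same conductance can miss almost all of the available saving. We have not settled alphabets with three or four letters: the coefficient of $\kappa^2$ in (9) is negative for them, and our converse uses the binary alphabet.

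## Appendix

Write $x=\tanh y$, so that $dw=\operatorname{sech}y\,dy/\pi$. Primes now denote derivatives in $y$. Let

$$\operatorname{kl}(q\|x)=\int_x^q\frac{q-r}{1-r^2}\,dr$$

be the divergence between the laws on $\{\pm1\}$ with means $q$ and $x$.

The next lemma is a modified logarithmic Sobolev inequality with a remainder. The method of studying a minimizer is due to Rothaus [15].

**Lemma 6.** There is an absolute constant $c_0\in(0,\frac1{12}]$ with the following property. Let $\tau\ge2$, and let $g$ be a smooth density relative to $w$ with $\ln g$ bounded. Suppose that $q=x+(\ln g)'/\tau$ takes values in $[-1,1]$. Then

$$\mathcal L_\tau(g):=\tau^2\int g\operatorname{kl}(q\|x)\,dw\ge D(g)+c_0D(g)^2.$$

*Proof.* It suffices to prove this on $[-\ell,\ell]$, $\ell\ge1$, with $w$ replaced by its normalized restriction $w_\ell$, and then to let $\ell\to\infty$.

Every measurable $q:[-\ell,\ell]\to[-1,1]$ determines a density $g$ through $(\ln g)'=\tau\alpha$, where $\alpha=q-x$. Weak-* convergence of $q$ implies uniform convergence of $g$, and $\operatorname{kl}$ is convex in $q$. Hence $\mathcal L_\tau-D-c_0D^2$ attains its minimum. Suppose that the minimum is negative, and consider a minimizer. Then $D=D(g)>0$.

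*Step 1: the minimizer is bounded by an absolute constant.* Let $M=\max g$. Since $w_\ell([-1,1])>\frac12$, some $y_0\in[-1,1]$ has $g(y_0)\le2$. Travel from $y_0$ to a maximum point of $g$. Wherever $g$ increases along the way, either $|y|\le1$ or $\alpha x\ge0$. In both cases,

$$\operatorname{kl}(q\|x)\ge\frac{\alpha^2\cosh^2y}{2\cosh^21}.$$

Integrate $|(\sqrt g)'|=\frac\tau2\sqrt g\,|\alpha|$ over that set. Cauchy–Schwarz gives $\sqrt M\le\sqrt2+4\sqrt{\mathcal L_\tau}$. On the other hand, $\mathcal L_\tau<D+D^2\le\ln M+\ln^2M$. Thus $M\le M_0$, for an absolute constant $M_0$ that does not depend on $c_0$.

*Step 2: the stationarity equation.* Put $\epsilon=2c_0D$ and $\rho=g\operatorname{sech}y$. Define

$$V=\tau^2\operatorname{kl}(q\|x)-(1+\epsilon)\ln g-V_0,\qquad \delta(y)=\frac1{\tau\rho(y)}\int_{-\ell}^y\rho V,$$

where the constant $V_0$ is chosen so that $\delta(\ell)=0$. Also $\delta(-\ell)=0$.

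Perturb $q$ to $q+h(\tilde q-q)$, for any admissible $\tilde q$. To first order, $\ln g$ changes by $h\tau\int_{-\ell}^y(\tilde q-q)$ plus a constant. Use the convexity of $\operatorname{kl}$, let $h\downarrow0$, and integrate by parts. Minimality gives

$$\int\rho\,\big[\operatorname{kl}(\tilde q\|x)-\operatorname{kl}(q\|x)-\delta(\tilde q-q)\big]\,dy\ge0.$$

Hence $q=\tanh(y+\delta)$ almost everywhere. The definition of $\delta$ then shows that $\delta$ is smooth.

Let $\alpha_r=\tanh(y+r)-x$ and $B=\int_0^\delta\alpha_r\,dr$. Then $\operatorname{kl}(q\|x)=\delta\alpha-B$, and the equation $(\rho\delta)'=\rho V/\tau$ becomes

$$\delta'-x\delta+\tau B=-\big((1+\epsilon)\ln g+V_0\big)/\tau.$$

The partial derivative of $B$ at fixed $\delta$ is $B_y=\alpha-(1-x^2)\delta$, and $B'=B_y+\alpha\delta'$. Differentiating gives

$$\delta''=(x-\tau\alpha)\delta'-(\tau+1)B_y-\epsilon\alpha. \tag{10}$$

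*Step 3: an integral estimate.* Since $\partial_y\alpha_r=-2x\alpha_r-\alpha_r^2$, we have

$$-B_y-2xB=Q:=\int_0^\delta\alpha_r^2\,dr.$$

Set

$$\beta=\tfrac23(\tau+1),\qquad\gamma=\tau-\beta=\tfrac13(\tau-2)\ge0,\qquad P=\delta'+\beta B,\qquad W=g^{\gamma/\tau}\operatorname{sech}y.$$

By (10), $P'=(x-\gamma\alpha)\delta'-\frac\beta2B_y-\epsilon\alpha$. As $W'/W=\gamma\alpha-x$, this is equivalent to

$$(WP)'=W(\mathcal R-\epsilon\alpha),\qquad \mathcal R=\tfrac\beta2Q+\beta\gamma\alpha B. \tag{11}$$

The quantities $\alpha$, $Q$ and $\mathcal R$ all have the sign of $\delta$. Because $0<\partial_r\alpha_r\le1$, we have $|Q|\ge|\alpha|^3/3$ and $B\ge\alpha^2/2$. Therefore

$$|\mathcal R|\ge\frac{\tau^2-1}9|\alpha|^3\ge\frac{\tau^2}{12}|\alpha|^3.$$

Let $(a,b)$ be a component of $\{\delta>0\}$. At its endpoints $B=0$, so $P(a)=\delta'(a)\ge0\ge\delta'(b)=P(b)$. Integrating (11) gives $\int_a^bW(|\mathcal R|-\epsilon|\alpha|)\le0$. On a component of $\{\delta<0\}$ all signs reverse, and the same inequality results.

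Sum over the components, and write $\psi=\tau\alpha=g'/g$. We obtain $\int W|\psi|^3\le12\epsilon\int W|\psi|$. Hölder's inequality gives $\int W\psi^2\int W|\psi|\le\int W|\psi|^3\int W$, and $\psi\not\equiv0$. Hence

$$\int g^{\gamma/\tau}\psi^2\,dw_\ell\le12\epsilon\int g^{\gamma/\tau}dw_\ell\le12\epsilon. \tag{12}$$

*Step 4: the contradiction.* For $y\ge0$, we have $\int_y^\infty\operatorname{sech}\le\frac\pi2\operatorname{sech}y$. Integration by parts on each half-line then yields $\int(g-g(0))^2dw_\ell\le\pi^2\int g'^2dw_\ell$. With (12) and Step 1,

$$D\le\int(g-1)^2dw_\ell\le\pi^2\int g^2\psi^2dw_\ell\le12\pi^2M_0^2\epsilon=24\pi^2M_0^2c_0D.$$

This is impossible once $c_0<1/(24\pi^2M_0^2)$. ∎

**Lemma 7.** For every $t\ge1$, the densities in (3) satisfy

$$D(g)+\frac{c_0}{t+1}D(g)^2\le\lambda D(F)\qquad\text{and}\qquad D(F)\le\lambda D(f).$$

*Proof.* Note that $F>0$. Let $P_x$ be the law of $t$ independent symbols with mean $x$, and let $E_x$ be its expectation. For a positive function $\Phi$ of $Z^t$, let $Q_x=\Phi P_x/E_x\Phi$, and let $q$ be the average of the $t$ coordinate means under $Q_x$. Differentiation, the chain rule and convexity give

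$$(\ln E_x\Phi)'=t(q-x),\qquad D(Q_x\|P_x)\ge t\operatorname{kl}(q\|x). \tag{13}$$

Assume first that $t\ge2$. With $\Phi=F$, (13) gives

$$D(F)=D(g)+\int g\,D(Q_x\|P_x)\,dw\ge D(g)+\mathcal L_t(g)/t.$$

The first claim follows from Lemma 6.

For the second claim, we show that every function $h$ of $Z^t$ satisfies

$$\lambda\ln\int\exp(E_xh/\lambda)\,dw\le\ln Ee^{h(Z^t)}. \tag{14}$$

We differentiate along a path of exponents, as in [16], [17]. For $0<p\le1$, put

$$u_p=\frac1p\ln E_xe^{ph},\qquad r=1+\frac{1-p}t,\qquad N(p)=\frac1r\ln\int e^{ru_p}dw.$$

Let $g_p$ be the density proportional to $e^{ru_p}$. With $\Phi=e^{ph}$, we have $\partial_pu_p=D(Q_x\|P_x)/p^2$ and $(\ln g_p)'=\tau(q-x)$, where $\tau=rt/p\ge2$. By (13) and Lemma 6,

$$\frac{dN}{dp}=\int g_p\,\partial_pu_p\,dw-\frac{D(g_p)}{tr^2}\ge\frac{\mathcal L_\tau(g_p)-D(g_p)}{tr^2}\ge0.$$

Hence $N(0+)\le N(1)$, which is (14). Now take $h=\ln F$, so that the right side of (14) is zero. The variational formula for divergence gives

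$$D(f)\ge\lambda^{-1}\int f\,E_xh\,dw=\lambda^{-1}D(F).$$

Finally, let $t=1$, so that $\lambda=\frac12$. We have $Ex^2=\frac12$ and $Ex^{2j}\le\frac38$ for $j\ge2$. Thus $\int e^{sx}dw\le\frac12(1+\cosh s)=\cosh^2(s/2)$, which is (14) and gives the second claim. Moreover, $F=1+aZ$ and $g=1+ax$ for some $|a|\le1$, so $D(g)\le a^2/2$ and

$$D(F)-2D(g)=\sum_{j\ge2}\frac{a^{2j}(1-2Ex^{2j})}{2j(2j-1)}\ge\frac{a^4}{48}\ge\frac{D(g)^2}{12}.$$

This gives the first claim. ∎

## References

[1] A. Beirami and F. Fekri, "Universal compression with side information from a correlated source," arXiv:1901.03625, 2019.

[2] B. S. Clarke and A. R. Barron, "Information-theoretic asymptotics of Bayes methods," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[3] A. Beirami, L. Huang, M. Sardari, and F. Fekri, "Universal compression of a mixture of parametric sources with side information," arXiv:1411.7607, 2014.

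[4] Y. A. Reznik, "Optimal weighting of training data in adaptive coding," arXiv:2609.27783, 2026.

[5] H. Kesten and B. P. Stigum, "Additional limit theorems for indecomposable multidimensional Galton–Watson processes," *Ann. Math. Statist.*, vol. 37, 1966.

[6] W. Evans, C. Kenyon, Y. Peres, and L. J. Schulman, "Broadcasting on trees and the Ising model," *Ann. Appl. Probab.*, vol. 10, 2000.

[7] R. Pemantle and Y. Peres, "The critical Ising model on trees, concave recursions and nonlinear capacity," *Ann. Probab.*, vol. 38, 2010.

[8] OpenAI, "A capacity criterion for four-state Potts reconstruction on trees," preprint, github.com/openai/math, 2026.

[9] A. Sly, "Reconstruction for the Potts model," *Ann. Probab.*, vol. 39, 2011.

[10] Y. Gu and Y. Polyanskiy, "Non-linear log-Sobolev inequalities for the Potts semigroup and applications to reconstruction problems," arXiv:2005.05444, 2020.

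[11] H. Berens and Y. Xu, "On Bernstein–Durrmeyer polynomials with Jacobi weights," in *Approximation Theory and Functional Analysis*, Academic Press, 1991.

[12] N. M. Blachman, "The convolution inequality for entropy powers," *IEEE Trans. Inf. Theory*, vol. 11, 1965.

[13] K. Khare and H. Zhou, "Rates of convergence of some multivariate Markov chains with polynomial eigenfunctions," *Ann. Appl. Probab.*, vol. 19, 2009.

[14] T. Lesieur, F. Krzakala, and L. Zdeborová, "Constrained low-rank matrix estimation: phase transitions, approximate message passing and applications," *J. Stat. Mech.*, 2017.

[15] O. S. Rothaus, "Logarithmic Sobolev inequalities and the spectrum of Sturm–Liouville operators," *J. Funct. Anal.*, vol. 39, 1980.

[16] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, 1975.

[17] S. G. Bobkov, I. Gentil, and M. Ledoux, "Hypercontractivity of Hamilton–Jacobi equations," *J. Math. Pures Appl.*, vol. 80, 2001.
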